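# Stable Independence and Undecidability: One Unstable Statement Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

An independence relation can be represented by a set of stable statements, which persist under any further evidence, together with a set of ordinary statements. Probabilistic implication from stable statements alone is known to be finitely axiomatisable and coNP-complete. We show that it becomes undecidable as soon as one ordinary statement is added. This is so even if that statement is a marginal independence of two variables, the query is whether they remain independent given a third variable, and every stable statement has at most two conditioning variables. With two ordinary statements, it is undecidable whether a given one of them is in fact stable. The proof simulates Turing machines directly and does not use earlier undecidability results for independence.

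## 1 Introduction

Probabilistic systems rely on knowledge of independence, and this knowledge is hardly ever listed in full. Some statements are stored and the others have to be inferred. How far such inference can be carried depends on the kind of statements that are stored.

The usual means of inference are the semi-graphoid axioms [11]. Studený [14] represented the closure under these axioms by its dominant statements. De Waal and Van der Gaag [1] made this representation more compact by singling out the *stable* statements, which continue to hold whatever further variables are observed. Relations in which all statements are stable had been studied before by Matúš [8]. The representation of [1] consists of a set $\mathcal M^S$ of stable statements and a set $\mathcal M^U$ of ordinary ones. Its authors gave an algorithm for the semi-graphoid closure of such a pair, and named the identification of stable statements in $\mathcal M^U$ as a topic for further research.

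The semi-graphoid closure need not contain everything that is probabilistically implied. For either part of the representation on its own, however, there are strong positive results. Niepert, Van Gucht and Gyssens gave a finite complete axiomatisation of implication from stable statements [9], and showed the problem to be coNP-complete [10]. Studený [13] showed that the semi-graphoid axioms are complete for two ordinary statements.

At the other extreme, Li [5] and Kühne and Yashfe [4] proved that implication from arbitrarily many ordinary statements is undecidable. Li [6] later restricted the antecedents to two Bayesian network structures, and also to functional dependences with two statements of mutual independence. Both forms still amount to an unbounded number of ordinary triplets. These results leave room for a decision procedure for representations that are stable except for a few statements.

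In this paper we show that there is no such procedure, even for a single exception. Given a set of stable statements and the fact that two variables $a$ and $b$ are independent, it is undecidable whether $a$ and $b$ must remain independent when a third variable $c$ is observed. In view of [9], the number one is optimal.

The proofs in [4, 5], like Herrmann's proof for embedded multivalued dependences [3], impose a group structure through many independences that are unstable in the intended models. We use our one ordinary statement only once, to start a computation that stable statements then carry on. Several ingredients come from elsewhere. Building new configurations from old ones is the chase of database theory [7], which Gurevich and Lewis [2] used to prove undecidability for template dependences. The final step of Lemma 5.2 uses a sufficient statistic, as in [6]. Linear models are standard, and a recent preprint on information inequalities also builds finite distributions from machine runs [16]. Our contribution is a way of arranging the computation so that all statements that drive it are stable in a counterexample.

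Section 2 recalls stability and gives a criterion for it in linear models. Section 3 describes a fixed graph, on which Section 4 lays out a computation. Section 5 contains the reduction and the main theorem. Section 6 draws consequences for representation, and Section 7 concludes.

## 2 Stable Independence Revisited

Let $N$ be a finite set of variables. Their domains are finite, but not fixed in advance. A *triplet* $\langle X,Y|Z\rangle$ consists of pairwise disjoint subsets of $N$, with $X$ and $Y$ non-empty. We write unions by juxtaposition and identify a variable with its singleton. For a distribution $P$, the set $\mathcal I_P$ consists of the triplets for which $X$ and $Y$ are independent given $Z$. It satisfies the semi-graphoid axioms of symmetry, decomposition, weak union and contraction.

**Definition 2.1** *A triplet $\langle X,Y|Z\rangle$ is* stable *in $\mathcal I_P$ if $\langle X,Y|Z'\rangle\in\mathcal I_P$ for all $Z'$ with $Z\subseteq Z'\subseteq N\setminus XY$.*

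The stable triplets obey symmetry, decomposition and composition [1, Lemmas 3.2 and 3.4]. Hence

$$\langle X,Y|Z\rangle \text{ is stable}\iff \langle x,y|Z\rangle \text{ is stable for all } x\in X,\ y\in Y. \tag{1}$$

**Definition 2.2** *A* representation *is a pair $(\mathcal M^S,\mathcal M^U)$ of sets of triplets. A distribution $P$ is a* model *of it if every triplet of $\mathcal M^S$ is stable in $\mathcal I_P$ and $\mathcal M^U\subseteq\mathcal I_P$. The representation* implies *a triplet if that triplet holds in all its models.*

By a *configuration* we mean an assignment of values to $N$ that has positive probability. The following lemma is our tool for proving implications.

**Lemma 2.3** *Let $\langle X,Y|Z\rangle\in\mathcal I_P$, and let $\omega,\omega'$ be configurations that agree on $Z$. Then some configuration agrees with $\omega$ on $XZ$ and with $\omega'$ on $YZ$.*

*Proof.* We have $P(\omega_X,\omega'_Y\mid\omega_Z)=P(\omega_X\mid\omega_Z)\,P(\omega'_Y\mid\omega_Z)>0$. $\square$

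The conclusion also holds, trivially, if $X$ or $Y$ is empty.

To refute implications we use *linear models*. Take a finite vector space $V$ over $\mathbb F_2$ and a subspace $V_w$ for each $w\in N$. Draw $\xi\in V$ uniformly, and let $w$ take the value $\xi+V_w$. We write $V_X=\bigcap_{w\in X}V_w$, with $V_\varnothing=V$. A subspace $U$ *splits* over a direct sum $C^+\oplus C^-$ if

$$U\cap(C^+\oplus C^-)=(U\cap C^+)\oplus(U\cap C^-).$$

This is always the case if $U$ contains $C^+$ or $C^-$.

**Lemma 2.4** *In a linear model,*

(a) *$\langle X,Y|Z\rangle$ holds iff $V_Z=V_{XZ}+V_{YZ}$;*

(b) *$\langle X,Y|Z\rangle$ is stable if $V_Z=C^+\oplus C^-$ with $C^+\subseteq V_X$ and $C^-\subseteq V_Y$, and every $V_w$ splits over this sum. In particular, it is stable if $V_Z\subseteq V_X$.*

*Proof.* Given $Z$, the vector $\xi$ is uniform on a coset of $V_Z$. So $X$ and $Y$ are independent given $Z$ iff the map $V_Z\to V_Z/V_{XZ}\times V_Z/V_{YZ}$ is onto. This gives (a).

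For (b), let $Z'\supseteq Z$ and $\zeta\in V_{Z'}$. Write $\zeta=\zeta^++\zeta^-$ with $\zeta^\pm\in C^\pm$. Since every $V_w$ splits, both terms lie in $V_{Z'}$. Thus $\zeta\in V_{XZ'}+V_{YZ'}$, and (a) applies. For the last claim, take $C^-=0$. $\square$

## 3 A Scaffold for Computation

We now describe an infinite acyclic digraph that does not depend on the machine to be simulated. Each of its points will stand for a configuration, obtained from those of two parents by Lemma 2.3. The parents have to agree on two conditioning variables. Each of these agreements is passed along a path between the parents, and such a path together with the point is called a face.

The splitting condition of Lemma 2.4 requires that no face contain both parents of any other point. The square grid, on which computations are usually laid out, does not meet this requirement. We use a variant in which the distance between parents alternates.

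### 3.1 Points and faces

Let $d_l=1$ for odd $l$ and $d_l=2$ for even $l$. The letters $\varepsilon,\eta,\theta$ range over $\{+,-\}$.

**Definition 3.1** *The* scaffold *has three parts. Each point $p$ outside the ring has an upper parent $p^+$ and a lower parent $p^-$, and the arc from $p^\eta$ to $p$ is called the $\eta$-arc of $p$.*

- *The* ring *is $O=\{o_0,\dots,o_{12}\}$. Its points have no parents.*
- *The* tube *has the points $T(l,j)$, with $l\ge0$ and $j\in\{1,\dots,5\}$ taken modulo 5. The* base point *$T(0,j)$ has upper parent $o_j$ and lower parent $o_{j+6}$. For $l\geq1$, the point $T(l,j)$ has upper parent $T(l-1,j)$ and lower parent $T(l-1,j+d_l)$.*
- *The* sheet *has the points $S(l,i)$, with $l\ge0$ and $i\in\mathbb Z$. The points with $l=0$ are taken from the tube:*
$$S(0,i)=T(4\varphi(i)+1,\,4),\qquad \varphi(i)=\begin{cases}2i+1& i\ge0,\\ -2i& i<0.\end{cases}$$
*For $l\ge1$, the point $S(l,i)$ has upper parent $S(l-1,i)$ and lower parent $S(l-1,i+d_l)$.*

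The tube and the sheet are the two *stacks*. The two arguments of a point are its *layer* and its *position*. The points $T(l,j)$ and $S(l,i)$ with $l\ge1$ are called *inner*. When we speak of a stack, layer or position of an inner point, the points $S(0,i)$ count as inner points of the tube.

Each stack has two disjoint *rails*, and the $\varepsilon$-parents of its points in layer 0 lie on its $\varepsilon$-rail. The rails of the tube are the sets

$$O^+=\{o_0,\dots,o_5\},\qquad O^-=\{o_7,\dots,o_{12}\}.$$

The rails of the sheet are directed paths inside the tube. The upper one runs through

$$T(4n,4),\quad T(4n+1,3),\quad T(4n+2,1),\quad T(4n+3,1)\qquad(n\ge1),$$

and the lower one through the points $T(l,5)$ with $l\ge4$. Neither contains a point $S(0,i)$.

**Definition 3.2** *Let $m$ be an inner point in layer $l$. The* face *$F^\varepsilon(m)$ is the subgraph consisting of $m$, its parents, its two incoming arcs, and the following.*

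- *If $l\ge3$, go back one $\varepsilon$-arc from each parent. The two points reached have positions that differ by $d_l=d_{l-2}$. Add their common parent and the arcs from it to these points.*
- *If $l\le2$, go back $l$ consecutive $\varepsilon$-arcs from each parent. The two points reached lie on the $\varepsilon$-rail of the stack of $m$. For the sheet, add the segment of the rail between them. For the tube, add all points of $O^\varepsilon$.*

If $m$ has position $i$, and $d=d_l$ and $e=d_{l-1}$, then the faces occupy the following positions in the stack of $m$, as far as these layers exist.

| layer | $F^+(m)$ | $F^-(m)$ |
|---|---|---|
| $l-1$ | $i,\ i+d$ | $i,\ i+d$ |
| $l-2$ | $i,\ i+d$ | $i+e,\ i+e+d$ |
| $l-3$ | $i+d$ | $i+e+d$ |

**Lemma 3.3** *Let $m$ be an inner point.*

(a) *The faces $F^+(m)$ and $F^-(m)$ have only the points $m,m^+,m^-$ in common.*

(b) *The points of $F^\varepsilon(m)$ other than $m$ are ancestors of $m$ or ring points. They are connected by the arcs of the face that do not end in $m$, if $O^\varepsilon$ is regarded as connected. None of these arcs starts in $m$, $m^+$ or $m^-$.*

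(c) *The face $F^\varepsilon(m)$ does not contain both parents of any point $p\ne m$.*

*Proof.* Part (a) follows from the table, since $0,1,2,3$ are distinct modulo 5 and the two rails of a stack are disjoint. Part (b) is immediate from the definition.

For (c), the parents of a base point lie in $O^+$ and $O^-$, and a face meets at most one of these sets. The parents of an inner point $p$ lie in one layer $k$ of a stack, their positions differ by $\pm d_{k+1}$, and they determine $p$. A face of a tube point spans at most four layers, so it contains at most one point $S(0,i)$. A face therefore has two points in one layer of a stack in three cases only.

- They are the parents of $m$.
- They lie in layer $l-2$ of the stack of $m$. Their positions differ by $d_l$, which is not $\pm d_{l-1}$, even modulo 5.
- The face belongs to a sheet point with $l\le2$, and they are $T(4n+1,4)$ and the rail point in that layer. Their positions differ by $\pm1$, whereas $d_{4n+2}=2$. $\square$

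### 3.2 Sorts

Finitely many statements have to generate the whole scaffold. We therefore divide its points into finitely many sorts. Let $L=100$.

**Definition 3.4** *The* sort *of $T(l,j)$ is $(T,\ j,\ \min(l,L),\ l\bmod 8L)$. For $l\geq1$, the sort of $S(l,i)$ is $(S,\ \min(l,3),\ l\bmod L,\ i\bmod L)$. This sort is extended by the truth values of $i\ge0$ and $i\ge2$ if $l=1$, and by the truth value of $i\ge0$ if $l=2$.*

A tube point in a layer below $L$ is the only point of its sort.

**Lemma 3.5**

(a) *If $m\neq\tilde m$ are inner points of the same sort, then no face meets both a face of $m$ and a face of $\tilde m$. In particular, the faces of $m$ are disjoint from those of $\tilde m$.*

(b) *Let $p,\tilde p$ have the same sort, and let the $\eta$-arc of $p$ belong to $F^\varepsilon(m)$, where $m\ne p$. Then the $\eta$-arc of $\tilde p$ belongs to $F^\varepsilon(\tilde m)$ for some $\tilde m\neq\tilde p$ of the sort of $m$, such that $p=m^\theta$ iff $\tilde p=\tilde m^\theta$, for both values of $\theta$.*

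*Proof.* Put $\psi(o_k)=0$, $\psi(T(l,j))=l$ and $\psi(S(l,i))=4\varphi(i)+1$. Since $|\varphi(i+1)-\varphi(i)|\le2$, the function $\psi$ varies by at most 25 on any face.

(a) If a face meets faces of both $m$ and $\tilde m$, then $|\psi(m)-\psi(\tilde m)|\le75$. For a tube sort, or a sort of sheet layer 1 or 2, this difference is at least $8L$. For the remaining sorts, the faces of $m$ and $\tilde m$ lie within the sheet. The sheet points of any one face differ by at most 3 in layer and in position. So $m$ and $\tilde m$ differ by at most 9 in both, which is impossible for distinct points of one sort.

(b) Assume $p\ne\tilde p$. First let $p=S(l,i)$ with $l\ge1$. Then $\tilde p=S(l+u,i+v)$, where $u$ and $v$ are multiples of $L$, and $u=0$ if $l\le2$. The point $m$ lies in a higher layer of the sheet, and we obtain $\tilde m$ by the same translation. Equality of the sorts of $m$ and $\tilde m$ needs checking only if $m$ is in layer 2. In that case $l=1$ and $m$ has position $i$ or $i-2$, and the sort of $p$ records whether these positions are negative.

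Now let $p$ be a tube point. Both $p$ and $\tilde p$ lie in layers at least $L$, and $\tilde p$ is $8Lk$ layers above $p$ for some integer $k$. If $m$ is a tube point, we shift it by $8Lk$ layers. Otherwise $m=S(l',i')$ with $l'\le2$. Both $\psi(m)$ and $\psi(m)+8Lk$ are at least 75, so $|i'|\ge9$ and $|i'|+Lk\ge9$. Let $\tilde m$ be the point of layer $l'$ whose position has the sign of $i'$ and absolute value $|i'|+Lk$. It has the sort of $m$. Since the rails have period 4, the tube part of its face is that of $F^\varepsilon(m)$ shifted by $8Lk$ layers. $\square$

## 4 Representation of a Computation

We consider deterministic Turing machines with one two-way infinite tape, started on a blank tape. The head moves left or right at every step, and there are two halting states, one accepting and one rejecting. The machines that accept and the machines that reject are recursively inseparable [12]. That is, no algorithm that halts on every machine answers yes for all of the former and no for all of the latter.

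Fix a machine. The *content* of a cell is its letter, together with the state if the head is on it. Let $\delta(x,y,z)$ be the next content of a cell with content $y$ and neighbouring contents $x$ and $z$. We let a head in a halting state disappear at the next step, and define $\delta$ arbitrarily on triples with more than one head.

Every point $p$ outside the ring receives a *symbol* $\sigma(p)$.

- The point $T(5,4)=S(0,0)$ receives the initial content of cell 0, which holds the head. All other tube points receive the blank.
- A point $m$ in an odd layer of the sheet receives the pair $(\sigma(m^+),\sigma(m^-))$.
- A point $m$ in an even layer $l\geq2$ of the sheet receives $\delta(x,y,z)$, where $\sigma(m^+)=(x,y)$ and $\sigma(m^-)=(z,z')$.

By induction, $\sigma(S(2n,i))$ is the content of cell $i+n$ at time $n$.

**Definition 4.1** *The* marked *points are the points of $O^+$, the points $T(l,4)$ with $l\le5$, the points in even sheet layers whose symbol holds the head, and the points in odd sheet layers whose symbol holds the head in its first component.*

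**Lemma 4.2** *Each layer of a stack has at most one marked point. Every point outside the ring has a parent with the same marking as itself. If the machine halts, only finitely many points are marked.*

*Proof.* The first and last claims hold because there is one head, which disappears after halting. An unmarked inner point thus has an unmarked parent, and every base point has an unmarked lower parent.

A marked point in the tube or in an odd sheet layer has a marked upper parent. If $S(2n,h)$ is marked, then so is $S(2n+1,h)$. The marked point of layer $2n+2$, if there is one, has position $h$ or $h-2$. In both cases it is a child of $S(2n+1,h)$. $\square$

**Definition 4.3** *A* base rule *is the sort of a base point, and it is the rule of that point. An* inner rule *is a triple $\rho=(\kappa,\lambda^+,\lambda^-)$, where $\kappa$ is the sort of an inner point. The entries $\lambda^\pm$ are pairs of contents if $\kappa$ belongs to even sheet layers, and contents otherwise. The rule of an inner point $m$ is the triple formed by its sort, $\sigma(m^+)$ and $\sigma(m^-)$. A rule is* accepting *if $\kappa$ belongs to odd sheet layers and $\lambda^+$ holds the head in the accepting state.*

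There are finitely many rules. The rule of a point determines its symbol, its marking and the markings of its parents: in the tube the sort does so, and in the sheet the symbols do.

For every rule $\rho$ we can therefore compute a symbol $\mathrm{out}(\rho)$ and a sign $\mathrm{side}(\rho)$ with the following property. Every point $p$ whose rule is $\rho$ has symbol $\mathrm{out}(\rho)$ and has the same marking as $p^{\mathrm{side}(\rho)}$. We take $\mathrm{side}(\rho)=+$ if $\rho$ predicts equal markings for the point and its upper parent, and $\mathrm{side}(\rho)=-$ otherwise. In particular, accepting rules have side $+$. This computation does not require knowing which rules actually occur.

## 5 Reduction

### 5.1 Procedure

From the machine we construct a representation in four steps.

**Step 1.** The set $N$ consists of the following variables:

- five variables $a,b,c,q,r$;
- variables $g_j,h_j$ for $j=1,\dots,5$;
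- two *face variables* $v^+_\rho,v^-_\rho$ for each inner rule $\rho$.

We put $Z_\rho=v_\rho^+v_\rho^-$ for an inner rule, and $Z_\rho=g_jh_j$ for the base rule of $T(0,j)$. Let $W^\varepsilon$ be the set of all $v_\rho^\varepsilon$ for which the sort of $\rho$ belongs to layer 1 or 2 of the tube.

**Step 2.** For each rule $\rho$ we define sets $X_\rho^+$ and $X_\rho^-$. Choose a point $p$ of the sort of $\rho$. For an inner rule $\rho'=(\kappa',\lambda^+,\lambda^-)$, put $v^\varepsilon_{\rho'}$ into $X^\eta_\rho$ if there is a point $m\ne p$ of sort $\kappa'$ such that

- the $\eta$-arc of $p$ belongs to $F^\varepsilon(m)$, and
- $\mathrm{out}(\rho)=\lambda^\theta$ in case $p=m^\theta$.

In addition, put $q$ into $X_\rho^{\mathrm{side}(\rho)}$, and put $r$ into $X^-_\rho$ if $\rho$ is accepting.

**Step 3.** The set $\mathcal M^S$ consists of the following triplets:

- **R1:** $\langle X_\rho^+,X_\rho^-\,|\,Z_\rho\rangle$, for every rule $\rho$ for which both sets are non-empty;
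- **R2:** $\langle q\,h_jW^+,\ g_j\,|\,a\rangle$ and $\langle q\,h_jW^-,\ g_j\,|\,b\rangle$, for $j=1,\dots,5$;
- **R3:** $\langle h_1\cdots h_5,\ q\,|\,c\rangle$;
- **R4:** $\langle q,\ N\setminus qr\,|\,r\rangle$ and $\langle r,\ N\setminus qr\,|\,q\rangle$;
- **R5:** $\langle a,b\,|\,cq\rangle$.

**Step 4.** The set $\mathcal M^U$ consists of the single triplet $\langle a,b|\varnothing\rangle$.

**Lemma 5.1** *The sets $X_\rho^\pm$ do not depend on the choice of $p$ and can be computed from the machine. The sets $X_\rho^+$, $X_\rho^-$ and $Z_\rho$ are pairwise disjoint.*

*Proof.* Independence of the choice is Lemma 3.5(b). The only information about the scaffold that Step 2 uses is a finite table of incidences between sorts, and this table is the same for all machines.

Suppose that $v^\varepsilon_{\rho'}$ lies in both $X_\rho^+$ and $X_\rho^-$. The two witnessing points have the same sort, and their faces share $p$. They coincide by Lemma 3.5(a). One face then contains both parents of $p$, contrary to Lemma 3.3(c). If $v_\rho^\varepsilon\in X^\eta_\rho$, then $p$ lies on a face of another point of its own sort, contrary to Lemma 3.5(a). Finally, $q$ and $r$ each lie in at most one of the sets. $\square$

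### 5.2 Elaboration on acceptance

**Lemma 5.2** *If the machine accepts, then $(\mathcal M^S,\mathcal M^U)$ implies $\langle qr,\ N\setminus qrc\,|\,c\rangle$ and $\langle a,b|c\rangle$.*

*Proof.* Let $P$ be a model, and let $R=N\setminus qr$. For a configuration $\omega$, let $\Gamma(\omega)$ be the conditional distribution $P(R\mid\omega_q,\omega_r)$. By R4, it is determined by $\omega_q$ alone, and also by $\omega_r$ alone. We show that it is determined by $\omega_c$ as well.

Let $\omega$ and $\omega'$ agree on $c$. By repeated use of Lemma 2.3, we assign a configuration $\omega(p)$ to every point $p$.

*The ring.* Put $\omega(o_0)=\omega$. By R3, choose $\omega(o_{12})$ to agree with $\omega$ on $h_1\cdots h_5$ and with $\omega'$ on $q$. By $\langle a,b|\varnothing\rangle$, choose $\omega(o_6)$ to agree with $\omega(o_0)$ on $a$ and with $\omega(o_{12})$ on $b$. By R2, for $j=1,\dots,5$, choose

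- $\omega(o_j)$ to agree with $\omega(o_0)$ on $qh_jW^+$ and with $\omega(o_6)$ on $g_j$;
- $\omega(o_{j+6})$ to agree with $\omega(o_{12})$ on $qh_jW^-$ and with $\omega(o_6)$ on $g_j$.

Then $\omega(o_j)$ and $\omega(o_{j+6})$ agree on $g_jh_j$, and all configurations on $O^\varepsilon$ agree on $W^\varepsilon$.

*The other points.* We treat each point after all of its finitely many ancestors. For a point $m$ with rule $\rho$, we arrange that

$$\omega(m)\text{ agrees with }\omega(m^\eta)\text{ on }X^\eta_\rho,\quad\text{for both values of }\eta. \tag{2}$$

By R1, it suffices that $\omega(m^+)$ and $\omega(m^-)$ agree on $Z_\rho$. For base points this has just been shown.

Let $m$ be inner. Consider an arc of $F^\varepsilon(m)$ that does not end in $m$, say the $\eta$-arc of a point $p$ with rule $\tau$. Since $\mathrm{out}(\tau)=\sigma(p)$, Step 2 gives $v_\rho^\varepsilon\in X^\eta_\tau$. By (2) for $p$, the configurations at the ends of the arc agree on $v^\varepsilon_\rho$. If the face contains $O^\varepsilon$, then $v^\varepsilon_\rho\in W^\varepsilon$. Lemma 3.3(b) now shows that $\omega(m^+)$ and $\omega(m^-)$ agree on $v_\rho^\varepsilon$, as required.

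*The accepting point.* Since $q\in X_\rho^{\mathrm{side}(\rho)}$, induction gives the following for every $p\neq o_6$. On $q$, the configuration $\omega(p)$ agrees with $\omega$ if $p$ is marked, and with $\omega'$ otherwise.

As the machine accepts, some point $m$ has an accepting rule. The points $m$ and $m^+$ are marked, so $m^-$ is not, by Lemma 4.2. By (2), $\omega(m)$ and $\omega(m^-)$ agree on $r$. Hence

$$\Gamma(\omega)=\Gamma(\omega(m))=\Gamma(\omega(m^-))=\Gamma(\omega').$$

The distribution $P(R\setminus c\mid\omega_q,\omega_r,\omega_c)$ is obtained from $\Gamma(\omega)$ by conditioning on $\omega_c$. It therefore depends on $\omega_c$ only, which proves $\langle qr,R\setminus c\,|\,c\rangle$. Decomposition and symmetry give $\langle a,q|c\rangle$. Contraction with R5, followed by decomposition, gives $\langle a,b|c\rangle$. $\square$

### 5.3 Elaboration on rejection

**Lemma 5.3** *If the machine rejects, then $(\mathcal M^S,\mathcal M^U)$ has a linear model in which $\langle a,b|c\rangle$ and $\langle a,q|c\rangle$ fail. In this model $q$ is binary and $r=q$.*

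*Proof.* We first define the model and then check the triplets.

*The space.* By Lemma 4.2, there is a finite set $D$ of points that is closed under taking parents and contains the ring, layers 0 to 3 of the tube, all marked points, and all children of marked points.

Let $V=\mathbb F_2^D$. Write $[p]$ for the unit vector of $p$ if $p\in D$, and put $[p]=0$ otherwise. For a set $A$ of points, let $E(A)$ be the span of the vectors $[p]+[p']$ with $p,p'\in A$. If $A\subseteq D$, it consists of the vectors of even weight supported in $A$. Otherwise it consists of all vectors supported in $A\cap D$. We abbreviate $E(\{o_i,o_{i+1},\dots,o_k\})$ to $E[i,k]$, with indices modulo 13.

We give every point a *root* in the ring. A ring point is its own root, and the root of $T(0,j)$ is $o_j$. The root of an inner point is whichever of its parents' roots has the larger index. A point in tube layer 3 descends from all five base points. So all points in tube layers $l\geq3$ and all sheet points have root $o_5$.

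There is thus a linear map $\pi$ on $V$ with $\pi[p]=[\mathrm{root}(p)]+[o_5]$ for all points $p$, including those outside $D$. It is a projection onto $E(O)$. Let $K$ be its kernel. Then $V=K\oplus E(O)$, and the vectors of $K$ vanish on $o_6,\dots,o_{12}$.

*The subspaces.* We put

$$V_a=E[0,6],\qquad V_b=K\oplus E[6,12],\qquad V_c=E[12,0],$$

$$V_{g_j}=K\oplus E[j,j+6],\qquad V_{h_j}=E(\{T(0,j),o_j\})\oplus E[j+6,j].$$

The space $V_q=V_r$ consists of the vectors with an even number of ones at marked points.

Let $\rho=(\kappa,\lambda^+,\lambda^-)$ be an inner rule and $m$ a point of sort $\kappa$. The parent $m^\theta$ is *wrong* for $\rho$ if it lies in $D$ and its symbol is not $\lambda^\theta$. The point $m$ *matches* $\rho$ if neither parent is wrong. A base rule is matched by its base point. Note that a point of $D$ matches only its own rule.

If $m$ matches $\rho$, let $A^\varepsilon_\rho(m)$ be the set of points of $F^\varepsilon(m)$. Otherwise, let it be that set without $m$ and without the wrong parents. We put

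$$V_{v^\varepsilon_\rho}=\bigoplus_{m\text{ of sort }\kappa}E(A_\rho^\varepsilon(m)). \tag{3}$$

By Lemma 3.5(a), the summands have disjoint supports.

*The triplets R1.* Fix a rule $\rho$. Let $C^\eta$ be the span of the vectors $[m]+[m^\eta]$, where $m$ matches $\rho$. The triples $\{m,m^+,m^-\}$ of different matching points are disjoint. For a single $m$, the two vectors are equal only if both parents lie outside $D$, and then both vectors are zero. So the sum $C^++C^-$ is direct. We verify the three conditions of Lemma 2.4(b).

**(i)** $V_{Z_\rho}=C^+\oplus C^-$.

For the base rule of $T(0,j)$, the first summand of $V_{h_j}$ lies in $K$. The intersection of $E[j+6,j]$ and $E[j,j+6]$ is spanned by $[o_j]+[o_{j+6}]$. This gives the claim.

For an inner rule, the intersection can be taken in (3) for each $m$ separately, by Lemma 3.5(a). We use Lemma 3.3(a) and (b).

- If $m$ matches and $m\in D$, both faces lie in $D$. The intersection consists of the vectors of even weight on $\{m,m^+,m^-\}$.
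- If $m$ matches and $m\notin D$, the intersection consists of all vectors on $\{m^+,m^-\}\cap D$.
- If $m$ does not match, then $A^+_\rho(m)$ and $A^-_\rho(m)$ share at most one point, a parent of $m$. If they share no point of $D$, the intersection is zero. If they do, then both parents lie in $D$, and so do both sets. A vector in the intersection then has even weight and is supported on one point, so it is zero.

In the first two cases the intersection is spanned by $[m]+[m^+]$ and $[m]+[m^-]$, as required.

**(ii)** $C^\eta\subseteq V_w$ for every $w\in X^\eta_\rho$.

Let $p$ match $\rho$. First let $w=v^\varepsilon_{\rho'}$, and take a point $m$ as in Step 2 for this $p$. By Lemma 3.3(b), $p^\eta$ is neither $m$ nor a parent of $m$. Also, $p$ is not a parent of $m$ that is wrong for $\rho'$, because $p\in D$ implies $\sigma(p)=\mathrm{out}(\rho)$. Both $p$ and $p^\eta$ thus lie in $A^\varepsilon_{\rho'}(m)$, and $[p]+[p^\eta]\in V_w$.

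Now let $w$ be $q$ or $r$. If $p\notin D$, then $p$ and its parents are unmarked, so $[p]+[p^\eta]\in V_w$. If $p\in D$, then $\rho$ is the rule of $p$. This rule is not accepting, since the machine rejects. Hence $w=q$ and $\eta=\mathrm{side}(\rho)$, and $p$ and $p^\eta$ have the same marking. Again $[p]+[p^\eta]\in V_w$.

**(iii)** Every $V_w$ splits over $C^+\oplus C^-$.

By (ii), $V_q=V_r$ contains $C^{\mathrm{side}(\rho)}$.

The spaces $V_b$ and $V_{g_i}$ contain $K$, and $K$ contains $C^+$ or $C^-$. Indeed, a sort of tube layers 0 to 3 has only one point, and this point shares its root with a parent. For every other sort, all its points and their parents have root $o_5$.

It remains to consider $a$, $c$, the $h_i$ and the face variables. For the base rule of $T(0,j)$, splitting can fail only if $V_w$ contains $[o_j]+[o_{j+6}]$. Among the remaining variables, only $h_j$ has both of these points in the support of its subspace, and $V_{h_j}$ contains $C^+\oplus C^-$.

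Let $\rho$ be inner. The vectors of $C^+\oplus C^-$ then vanish on the ring, whereas no non-zero vector of $V_a$, $V_c$ or $V_{h_i}$ does. These spaces therefore split.

Finally, let $w=v^\varepsilon_{\rho'}$ and $\zeta\in V_w\cap(C^+\oplus C^-)$. Write $\zeta=\sum_m\zeta_m$, where $m$ matches $\rho$ and $\zeta_m$ is a combination of $[m]+[m^+]$ and $[m]+[m^-]$. By Lemma 3.5(a), each triple $\{m,m^+,m^-\}$ meets at most one face $F^\varepsilon(m')$ with $m'$ of the sort of $\rho'$. Each such face likewise meets at most one triple. Comparison with (3) shows that every non-zero $\zeta_m$ lies in a single summand $E(A^\varepsilon_{\rho'}(m'))$, and hence in $V_w$.

The vector $\zeta_m$ lies in $C^+$ or in $C^-$, unless it equals $[m^+]+[m^-]$ with both parents in $D$. In that case both parents belong to $A^\varepsilon_{\rho'}(m')$. Lemma 3.3(c) gives $m'=m$. Neither parent is wrong for $\rho$ or for $\rho'$, so $\rho'=\rho$. Then $V_w$ contains $C^+\oplus C^-$ by (i). In all cases $V_w$ splits.

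By Lemma 2.4(b), the triplets R1 are stable.

*The triplets R2.* We use the decompositions

$$V_a=E[0,j]\oplus E[j,6],\qquad V_b=E[j+6,12]\oplus\big(K\oplus E[6,j+6]\big).$$

In each, the second summand lies in $V_{g_j}$. The first lies in $V_q=V_r$, in $V_{h_j}$, and in the spaces of the variables of $W^+$ or $W^-$, respectively. So $V_q$ and $V_r$ split.

Call $[o_k]+[o_{k+1}]$ a *ring edge*. For the other variables $w$, it suffices to show that $V_w\cap V_a$ is spanned by ring edges, and that $V_w\cap V_b$ is spanned by ring edges and vectors of $K$. This is clear for $b$ and the $g_i$.

For any remaining $w$, let $A$ be the set of ring points in the support of $V_w$. By inspection, $E(A)\subseteq V_w$, and $A$ meets each of $\{o_0,\dots,o_6\}$ and $\{o_6,\dots,o_{12}\}$ in a set of consecutive points. A vector of $V_w\cap V_a$ is therefore a sum of ring edges that lie in $V_w\cap V_a$. A vector $\zeta\in V_w\cap V_b$ can be written as $\zeta_0+\zeta_1$, with $\zeta_0\in K$ and $\zeta_1\in E[6,12]$. Here $\zeta_1$ is the restriction of $\zeta$ to $o_6,\dots,o_{12}$. So $\zeta_1$ is a sum of ring edges that lie in $V_w\cap V_b$, and $\zeta_0\in V_w$ as well. The triplets R2 are thus stable.

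*The remaining triplets.* We have $V_c\subseteq V_{h_j}$ and $V_q=V_r$. Also $V_c\cap V_q=0$, since $o_0$ is marked and $o_{12}$ is not. The last claim of Lemma 2.4(b) shows that R3, R4 and R5 are stable.

From $V_a+V_b=K\oplus E(O)=V$ we obtain $\langle a,b|\varnothing\rangle$. On the other hand, $V_c$ is non-zero and meets each of $V_a$, $V_b$ and $V_q$ in zero. By Lemma 2.4(a), both $\langle a,b|c\rangle$ and $\langle a,q|c\rangle$ fail. $\square$

### 5.4 Correctness of the reduction

The two lemmas combine into our main result.

**Theorem 5.4** *The following problem is undecidable. Given are a finite set $N$, variables $a,b,c\in N$, and a set $\mathcal M^S$ of triplets $\langle x,y|Z\rangle$ in which $x,y$ are single variables and $\mathrm{card}(Z)\le2$. The question is whether*

$$\big(\mathcal M^S,\ \{\langle a,b|\varnothing\rangle\}\big)\quad\text{implies}\quad\langle a,b|c\rangle.$$

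*Proof.* Given a machine, we compute the representation of Section 5.1. All conditioning sets in R1–R5 have at most two elements. By (1), each of these triplets can be replaced by triplets of the required form without changing the models. The implication holds if the machine accepts, by Lemma 5.2, and fails if it rejects, by Lemma 5.3. A decision procedure would thus separate the accepting machines from the rejecting ones. $\square$

The proof of Lemma 5.2 does not use finiteness of the domains, so the theorem also holds for discrete distributions with countable domains.

It holds for database relations too, with triplets read as embedded multivalued dependences. Lemma 2.3 is then the definition of a dependence. For $\Gamma(\omega)$ we take the set of values of $R$ that occur together with $\omega_q$ and $\omega_r$, and the support of the linear model serves as the counterexample.

## 6 Limits of Representation

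The semi-graphoid closure of a representation can always be computed, since there are finitely many triplets. Theorem 5.4 shows that no algorithm can complete this closure to the set of all implied triplets, even when $\mathcal M^U$ is as small as possible. Restricting attention to the stable part does not help.

**Corollary 6.1** *For representations with $\mathrm{card}(\mathcal M^U)=1$,*

(a) *it is undecidable whether a given triplet is stable in all models, even for triplets $\langle X,Y|Z\rangle$ with $XYZ=N$;*

(b) *no sound proof system with mechanically checkable proofs derives all implied triplets;*

(c) *no computable function of $\mathrm{card}(N)$ bounds the domain sizes needed in counterexamples.*

*Proof.* The triplet $\langle qr,N\setminus qrc\,|\,c\rangle$ involves all variables, so it is stable whenever it holds. It is implied if the machine accepts. It fails in the model of Lemma 5.3, because $\langle a,q|c\rangle$ fails there. This proves (a).

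For fixed domain sizes, the existence of a counterexample is a first-order statement about the real numbers, and is decidable by Tarski's theorem [15]. A computable bound on the domains would therefore decide the problem of Theorem 5.4. So would a complete proof system, by a simultaneous search for a proof and a counterexample. $\square$

We now turn to the identification of stable statements in $\mathcal M^U$. In [1, Section 5.5] this is posed as a question of efficiency within the semi-graphoid closure. Its probabilistic counterpart has no algorithmic solution at all.

**Corollary 6.2** *Given a representation with $\mathrm{card}(\mathcal M^U)=2$ and a triplet $u\in\mathcal M^U$, it is undecidable whether $u$ is stable in all models.*

*Proof.* In the construction of Section 5.1, add two variables $y,z$ to $N$, so that they occur in R4. Add $u=\langle q,y|c\rangle$ to $\mathcal M^U$.

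If the machine accepts, the proof of Lemma 5.2 applies unchanged and yields $\langle qr,N\setminus qrc\,|\,c\rangle$. Weak union and decomposition then show that $u$ is stable.

If the machine rejects, extend the model of Lemma 5.3 by an independent fair bit $y$ and by $z=y+q \pmod 2$. The triplets R4 remain stable, since $q=r$. For the other triplets of $\mathcal M^S$, conditioning on just one of $y,z$ has no effect on the old variables. Conditioning on both has the effect of conditioning on $q$. This preserves the triplet by stability if $q$ is not in its first two components, and by weak union if it is. We thus have a model, and $u$ holds in it. However, $q$ is not determined by $cz$, while it is determined by $yz$. So $\langle q,y|cz\rangle$ fails and $u$ is unstable. $\square$

## 7 Conclusion

We have located the boundary of decidability for representations that combine stable and ordinary independence statements. Without ordinary statements, implication is coNP-complete. With a single marginal independence of two variables, it is undecidable. Stable statements with two conditioning variables can already carry an arbitrary computation, and one unstable independence is enough to start it.

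Two smaller cases remain open. We do not know whether Theorem 5.4 holds if the stable statements have at most one conditioning variable. Nor do we know whether Corollary 6.2 holds for $\mathrm{card}(\mathcal M^U)=1$, where the question is whether the single ordinary statement is itself forced to be stable.
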